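# A short proof, with a correction, of the Argyros–Khattri semilocal convergence theorem for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros and Khattri for Newton's method in Banach spaces, for operators with a bounded second derivative and a center-Lipschitz first derivative. One inequality replaces their recurrent functions, and their Lipschitz condition on the second derivative is not needed. The printed criterion admits parameters for which the majorizing sequence breaks down, and for these the printed error bounds are false. We prove all the conclusions for all other parameters. After changing one coefficient of the majorizing sequence, we prove them on the whole printed range.

*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Key words and phrases:* Newton's method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz condition.

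## 1. Introduction

Let $F$ be a twice Fréchet differentiable map from a convex subset $D$ of a Banach space $X$ into a Banach space $Y$. We seek a solution of

$$F(x)=0 \tag{1.1}$$

as the limit of the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n\ge0, \tag{1.2}$$

started at $x_0\in D$. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$.

Argyros and Khattri [4] consider the following conditions, in which $\eta,K,M,L_0$ are positive constants and $x,y$ range over $D$:

- **C₁.** $F'(x_0)$ has a bounded inverse;
- **C₂.** $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
- **C₃.** $\|F'(x_0)^{-1}F''(x)\|\le K$;
- **C₄.** $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le M\|x-y\|$;
- **C₅.** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$.

In terms of the increments $d_n=t_{n+1}-t_n$, their majorizing sequence $\{t_n\}$ is given by

$$t_0=0,\qquad d_0=\eta,\qquad d_{n+1}=\frac{\frac K2d_n+\frac M6d_n^2}{1-L_0t_{n+1}}\,d_n. \tag{1.3}$$

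Let $\alpha\in(0,1)$ be the positive root of $2L_0\alpha^2+K\alpha-K=0$, and define $\eta_1,\eta_0>0$ by

$$\frac M6\eta_1^2+\Big(\frac K2+\alpha L_0\Big)\eta_1=\alpha,\qquad
\frac{\alpha M}6\eta_0^2+\Big(\frac K2+(1+\alpha)L_0\Big)\eta_0=1. \tag{1.4}$$

These are the three numbers written with radicals in [4, (2.1)]. The convergence criterion of [4] is

$$\eta\le\begin{cases}\eta_1&\text{if } L_0\eta\le\dfrac{1-\alpha^2}{2+2\alpha-\alpha^2},\\[3mm]
\eta_0&\text{if } L_0\eta\ge\dfrac{1-\alpha^2}{2+2\alpha-\alpha^2}.\end{cases} \tag{1.5}$$

The main theorem of [4] is Theorem 4.1, which rests on Lemma 2.1 of that paper. Together they assert that, under (C₁)–(C₅) and (1.5), the sequence $\{t_n\}$ increases to a limit $t^\star$, and that the following hold if $\overline U(x_0,t^\star)\subseteq D$.

- **(a)** The iterates (1.2) exist, lie in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star$ of (1.1).
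- **(b)** $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and $\|x^\star-x_n\|\le t^\star-t_n$ for all $n\ge0$.
- **(c)** There is no other solution in $\overline U(x_0,t^\star)$, nor in any ball $U(x_0,R)\subseteq D$ with $R\ge t^\star$ and $L_0(t^\star+R)\le2$.

This statement needs a correction. The proof in [4] uses both $\eta\le\eta_1$ and $\eta\le\eta_0$, but the second line of (1.5) does not imply $\eta\le\eta_1$, and (b) can then fail (Example 4.2). Assuming (C₁)–(C₃), (C₅) and the corresponding ball inclusion, we prove the following.

1. Conclusions (a)–(c) hold if $\eta\le\eta_1$, and more generally if $L_0t_n<1$ for all $n$ (Theorem 3.1). The latter condition is necessary for (b), so every true instance of the printed theorem is covered.
2. On the whole range (1.5), they hold once $M$ is replaced by $\alpha^2M$ in (1.3) (Corollary 3.3).

The majorant method is due to Kantorovich, and our Banach space argument is the standard one, as in Ortega [9]. Simplified proofs of Kantorovich's theorem are also given in [5, 6]. Its hypothesis $2K\eta\le1$ does not follow from $\eta\le\eta_1$ (Example 4.1). Lipschitz-type conditions on $F''$ were used by Huang [8] and Gutiérrez [7].

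The closest earlier work concerns (1.3) with $M=0$. That sequence, and the idea of comparing its increments with a geometric progression, go back at least to Argyros [1]. The ratio $\alpha$ and the criterion $L_0\eta\le1-\alpha$ for that case appear, in equivalent form, in work of Argyros and Hilout; see [2]. Their method of recurrent functions is applied to twice differentiable operators in [3, 4].

In [4] this method attaches a polynomial $f_k$ to the $k$th induction step. One computes $f_{k+1}-f_k$, determines its sign at $\alpha$, and imposes a second threshold to control $f_1(\alpha)$. Our simplification is to rewrite $\eta\le\eta_1$ in a form that gives every induction step directly, with no auxiliary functions, second threshold or case distinction. We also dispense with (C₄), the second-order Taylor expansion and the induction on nested balls.

Section 2 treats the scalar sequence, Section 3 proves the convergence theorem, and Section 4 contains the two examples.

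## 2. Majorizing sequences

Put $t^{\star\star}=\eta/(1-\alpha)$. The equation defining $\alpha$ can be written

$$\frac K2=\frac{L_0\alpha^2}{1-\alpha}. \tag{2.1}$$

Hence $K/2+\alpha L_0=\alpha L_0/(1-\alpha)$, and (1.4) gives

$$\eta\le\eta_1\iff \frac M6\eta^2\le\alpha(1-L_0t^{\star\star}). \tag{2.2}$$

Thus the gap between $t^{\star\star}$ and $1/L_0$ absorbs the $M$-term in (1.3). By (2.1), the tail of the geometric series $\sum\alpha^k\eta$ absorbs the $K$-term. The next proof adds these two facts.

**Lemma 2.1.** *Let $K,M,L_0>0$ and $0<\eta\le\eta_1$. Then $\{t_n\}$ is well defined, and*

$$L_0t_n<1,\qquad 0<d_n\le\alpha^n\eta\qquad(n\ge0).$$

*Consequently, $\{t_n\}$ increases to a limit $t^\star\in[\eta,t^{\star\star}]$, and $t^\star-t_n\le\alpha^n\eta/(1-\alpha)$.*

*Proof.* Suppose that $0<d_k\le\alpha^k\eta$ for $k\le n$, as is the case for $n=0$. Then $t_{n+1}\le t^{\star\star}-\alpha^{n+1}\eta/(1-\alpha)$, so (2.2) and (2.1) give

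$$\alpha(1-L_0t_{n+1})\ \ge\ \alpha(1-L_0t^{\star\star})+\frac{L_0\alpha^2}{1-\alpha}\,\alpha^n\eta\ \ge\ \frac M6d_n^2+\frac K2d_n\ >\ 0.$$

Therefore $L_0t_{n+1}<1$, and (1.3) yields $0<d_{n+1}\le\alpha d_n$. This completes the induction. The last assertions follow by summing the bounds on $d_n$. ∎

## 3. Semilocal convergence

The only property of $\{t_n\}$ that we now need is

$$L_0t_n<1\quad\text{for all } n\ge0. \tag{3.1}$$

By (1.3), it makes every $d_n$ positive, so that $\{t_n\}$ increases to a limit $t^\star\le1/L_0$.

**Theorem 3.1.** *Let $F$ be twice Fréchet differentiable on the convex set $D$ and satisfy* (C₁)–(C₃) *and* (C₅). *Let $M>0$. Suppose that $\eta\le\eta_1$ or, more generally, that* (3.1) *holds. If $\overline U(x_0,t^\star)\subseteq D$, then* (a), (b) *and* (c) *hold. In fact, $x^\star$ is the only solution of* (1.1) *in $D\cap\overline U(x_0,2/L_0-t^\star)$.*

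*Proof.* By Lemma 2.1, (3.1) holds in either case. Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the zeros nor the iterates, so we may assume $F'(x_0)=I$. By (C₃) and the mean value inequality, $F'$ is $K$-Lipschitz on $D$.

*Convergence.* Suppose that $x_0,\dots,x_{n+1}$ exist and that $\|x_{k+1}-x_k\|\le d_k$ for $k\le n$. For $n=0$ this is (C₂). Then $\|x_{n+1}-x_0\|\le t_{n+1}<t^\star$, so $x_{n+1}\in D$. By (1.2) and the Lipschitz bound,

$$\|F(x_{n+1})\|=\|F(x_{n+1})-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|\le\frac K2d_n^2. \tag{3.2}$$

By (C₅), $\|I-F'(x_{n+1})\|\le L_0t_{n+1}<1$. The Neumann series shows that $F'(x_{n+1})$ has an inverse of norm at most $1/(1-L_0t_{n+1})$. Hence $x_{n+2}$ exists, and

$$\|x_{n+2}-x_{n+1}\|\le\frac{Kd_n^2}{2(1-L_0t_{n+1})}<d_{n+1},$$

where the last inequality is strict because $M>0$. This completes the induction.

Since $\sum d_n=t^\star$, the iterates converge to a point $x^\star$, and summation gives

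$$\|x^\star-x_n\|<t^\star-t_n\qquad(n\ge0). \tag{3.3}$$

In particular $x^\star\in D$, and (3.2) gives $F(x^\star)=0$. This proves (a) and (b).

*Uniqueness.* Let $y\in D$ satisfy $F(y)=0$ and $\|y-x_0\|\le2/L_0-t^\star$. Since $F(y)=F(x^\star)$, condition (C₅) gives

$$\begin{aligned}\|y-x^\star\|&=\Big\|\int_0^1\big[I-F'(x^\star+\theta(y-x^\star))\big](y-x^\star)\,d\theta\Big\|\\
&\le\frac{L_0}2\big(\|x^\star-x_0\|+\|y-x_0\|\big)\,\|y-x^\star\|.\end{aligned}$$

By (3.3) with $n=0$, the coefficient of $\|y-x^\star\|$ on the right is less than $1$. Thus $y=x^\star$. This implies (c), because both $t^\star$ and $R$ are at most $2/L_0-t^\star$. ∎

The proof is now complete. The rest of this section compares its hypothesis with the printed criterion (1.5).

**Remark 3.2.** Condition (3.1) is necessary for (b). If it fails, take the least $n$ with $L_0t_{n+1}\ge1$. Then $d_n>0$, so $d_{n+1}$ is undefined or negative, and no operator satisfies $\|x_{n+2}-x_{n+1}\|\le d_{n+1}$. Hence Theorem 3.1 contains every instance of [4, Theorem 4.1] whose conclusion is true.

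The hypothesis of Lemma 2.1 cannot be weakened either: by (1.3) and (1.4), its conclusion $0<d_1\le\alpha\eta$ is equivalent to $\eta\le\eta_1$.

Since (C₄) was not used, $M$ is a free parameter in Theorem 3.1. This lets us treat the remaining parameters allowed by (1.5).

**Corollary 3.3.** *Let $F$ be twice Fréchet differentiable on the convex set $D$ and satisfy* (C₁)–(C₃) *and* (C₅). *Let $M>0$, and assume* (1.5), *or merely $\eta\le\eta_0$. Define $\{\hat t_n\}$ by* (1.3) *with $\alpha^2M$ in place of $M$. Then $\{\hat t_n\}$ satisfies the conclusions of Lemma 2.1; in particular, it increases to a limit $\hat t^\star\le\eta/(1-\alpha)$. If $\overline U(x_0,\hat t^\star)\subseteq D$, then* (a)–(c) *hold with $\hat t_n,\hat t^\star$ in place of $t_n,t^\star$.*

*Proof.* By (2.1), $K/2+(1+\alpha)L_0=L_0/(1-\alpha)$. Multiplying the second equation in (1.4) by $\alpha$, we find

$$\eta\le\eta_0\iff\frac{\alpha^2M}6\eta^2\le\alpha(1-L_0t^{\star\star}).$$

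This is (2.2) with $\alpha^2M$ in place of $M$. In particular $\eta_1\le\eta_0$, so both lines of (1.5) imply $\eta\le\eta_0$. As $\alpha$ does not depend on $M$, Lemma 2.1 and Theorem 3.1 apply with the parameter $\alpha^2M$. ∎

## 4. Numerical examples

In both examples $X=Y=\mathbb R$ and $x_0=0$.

**Example 4.1.** Let $F(x)=x^4-4x+1$ on $D=[-1,1]$. The best constants are

$$\eta=\tfrac14,\qquad K=3,\qquad M=6,\qquad L_0=1.$$

Here $2K\eta=3/2$, so Kantorovich's hypothesis fails for these constants. From $2\alpha^2+3\alpha-3=0$ we get $2/3<\alpha<11/16$. Hence $t^{\star\star}<4/5$, and

$$\frac M6\eta^2=\frac1{16}<\frac2{15}<\alpha(1-L_0t^{\star\star}).$$

By (2.2), $\eta\le\eta_1$, and Theorem 3.1 applies.

**Example 4.2.** Let

$$F(x)=\frac13-x+\frac{1-\cos 36x}{36^2},\qquad D=\mathbb R.$$

Then $F'(0)=-1$ and $F''(x)=\cos36x$. Conditions (C₁)–(C₅) hold with the best constants

$$\eta=\tfrac13,\qquad K=L_0=1,\qquad M=36,$$

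and every ball lies in $D$. We have $\alpha=1/2$, $\eta_0=1/3$ and $\eta_1=1/(1+\sqrt{13})$. Since

$$\frac{1-\alpha^2}{2+2\alpha-\alpha^2}=\frac3{11}<L_0\eta\qquad\text{and}\qquad\eta=\eta_0,$$

criterion (1.5) is satisfied. However, (1.3) gives

$$t_1=\tfrac13,\qquad t_2=\tfrac34,\qquad t_3=\tfrac{17}6>1/L_0.$$

Thus $t_4<t_3$, and the bound $\|x_4-x_3\|\le t_4-t_3$ is impossible. So Lemma 2.1 and Theorem 4.1 of [4] are false as printed.

Corollary 3.3 does apply, with $\alpha^2M=9$. Newton's method converges, with the majorizing sequence

$$\hat t_1=\tfrac13,\qquad \hat t_2=\tfrac12,\qquad \hat t_3=\tfrac{13}{24},\quad\dots,\qquad \hat t^\star\le\tfrac23.$$
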